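# The Space Complexity of Mining Pseudo-Deviants in Time Series Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deviants are the points of a time series whose removal most improves its histogram. Muthukrishnan, Shah and Vitter showed how to approximate optimal deviant histograms on a stream in logarithmic space. They also proposed a faster substitute, *pseudo-deviants*, in which each bucket discards the points farthest from its mean, and they stated the same space bound for it.

We show that the second bound is false, and we determine the correct one. Fix a number $k\ge10$ of buckets plus pseudo-deviants, and let $0<\epsilon\le n^2$. On streams of $n$ integers of $O(\log n)$ bits, finding a $(1+\epsilon)$-approximate pseudo-deviant histogram and its error in one pass takes space
$$\min\{n,\ \epsilon^{-2}+(n^2/\epsilon)^{1/3}\},$$
up to polylogarithmic factors. The algorithm is deterministic, and the lower bound holds for randomized algorithms.

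For constant $\epsilon$, the $\Omega(n^{2/3})$ lower bound survives any constant number of passes and any output budget below $3(k-3)/2$. A budget of $3k/2$ brings the space down to logarithmic. For bivariate series, every polynomial approximation factor needs linear space, even with a constant number of passes.

## 1 Introduction

A natural way to look for outliers in a sample is to compute its mean and set aside the points farthest from it. The variance of the remaining points is the numerator of the classical Tietjen–Moore statistic [13]. In a time series the mean drifts, so the series is first divided into buckets, and the buckets and outliers have to be chosen together. This paper asks how much memory that choice requires when the series arrives as a stream.

Jagadish, Koudas and Muthukrishnan [7] introduced *deviants*, for which each bucket discards whichever points reduce its error the most. Muthukrishnan, Shah and Vitter [10], building on the histogram algorithm of Guha, Koudas and Shim [3], gave a $(1+\epsilon)$-approximation for $k$ buckets plus deviants in $O(k^3\epsilon^{-1}\log n)$ space. To save time, they then replaced deviants by the points farthest from the bucket mean, called *pseudo-deviants* or *pdeviants*. Their Theorem 4 asserts the same approximation and space bounds for the optimal pdeviant histogram. We know of no later correction, and of no earlier lower bound specific to univariate pdeviants.

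Related work concerns objectives that behave differently. Guha [2] improved the space bounds for ordinary histograms, and proved lower bounds for algorithms that estimate the error of every bucket. Ta and Vu [12] obtained nearly tight bounds, polynomial in the label range and the inverse accuracy, for choosing one split of an unordered stream. Clustering with optimally chosen outliers has small coresets [5, 6].

The analysis of deviants in [10] uses the fact that enlarging a bucket cannot reduce its error. This fails for pdeviants. The two pdeviants of $(0,0,0,1,4)$ are $4$ and $0$, leaving error $2/3$. With six more zeros they become $4$ and $1$, leaving error $0$. In the shorter bucket the value $4$ hides the value $1$, a form of the *masking* familiar in statistics [4]. We show that masking makes the problem itself hard.

Our results are as follows. Values are integers of $O(\log n)$ bits, and the lower bounds are for any fixed $k\ge10$.

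- A randomized $P$-pass algorithm that approximates the optimal pdeviant error within $1+\epsilon$ needs $\Omega(\min\{n,(n^2/\epsilon)^{1/3}\}/P)$ bits. So no algorithm meets the guarantee of [10, Theorem 4]. Even a factor of $n^{1.99}$ needs polynomial space.
- This bound holds even if the output may use any number of resources (buckets plus pdeviants) below $3(k-3)/2$. The threshold is sharp up to an additive constant: with $\lfloor(3k-1)/2\rfloor$ resources, the space bound stated in [10] is achievable.
- One-pass algorithms also need $\Omega(\min\{n,\epsilon^{-2}\})$ bits. A deterministic one-pass algorithm matches the sum of the two lower bounds, up to factors polynomial in $k$ and $\log n$, for all $0<\epsilon\le n^2$.
- For bivariate series, every polynomial approximation factor needs $\Omega(n/P)$ bits. An informal one-pass obstruction for this case was given in [10, Section 5].

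The exponent $2/3$ has a simple source. Lengthening a long bucket by one point moves its mean by about $1/n$, measured in units of the masked outlier. Values spaced $1/n$ apart can therefore act as separate masking thresholds, and $N$ such values add only about $N^3/n^2$ to the error.

The lower bounds use the standard passage from streaming to communication [1]. The algorithm keeps the dynamic program and candidate lists of [3, 10]. Its new parts are the rule for discarding bucket boundaries and the count of those that remain.

### 1.1 Map.

Section 2 defines the problem. Section 3 proves the univariate lower bounds and the resource threshold. Section 4 gives the matching algorithm, Section 5 treats multivariate streams, and Section 6 concludes.

## 2 Models and Problem Formulations

### 2.1 Pdeviant Histogramming.

The stream $v_1,v_2,\dots$ has at most $n$ items, where $n$ is known. Each is an integer of magnitude $n^{O(1)}$. In the lower bounds, this exponent and all other constants may depend on $k$. A word has $O(\log n)$ bits. We write $(i,j]$ for the block $v_{i+1},\dots,v_j$.

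For a bucket $B$ with mean $\mu$, let $VAR[B]=\sum_{v\in B}(v-\mu)^2$. For $q<|B|$, the $q$ *pdeviants* of $B$ are the $q$ points farthest from $\mu$, with ties going to the larger value. They are *removed*, the other points are *kept*, and $PVAR_q[B]$ is the $VAR$ of the kept points. For vectors we use Euclidean distance.

Removing one point $v$ lowers $VAR[B]$ by $\frac{|B|}{|B|-1}(v-\mu)^2$. Hence, in any dimension,
$$PVAR_1[B]=\min_{v\in B}VAR[B-\{v\}].\tag{1}$$

A *pdeviant histogram* partitions the stream into contiguous buckets $B_u$ and assigns each a number $q_u$. It uses $\sum_u(q_u+1)$ *resources* and has *error* $\sum_u PVAR_{q_u}[B_u]$. Let $OPH_k$ be the least error with at most $k$ resources. Further removals never increase the error, so requiring exactly $k$ resources, as in [10], gives the same optimum.

**Problem 1 Approximate Pdeviant Histogram.** *Given the stream, $k$ and $\epsilon$, output a pdeviant histogram with at most $k$ resources and a number $E$ such that the error of the histogram is at most $E$, and $E\le(1+\epsilon)OPH_k$.*

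In the version with *output budget* $k'\ge k$, the histogram may use $k'$ resources, and $E$ is still compared with $OPH_k$. Randomized algorithms must succeed with probability $2/3$. Our lower bounds use only the number $E$.

### 2.2 Known Results.

We use three results.

1. *Disjointness* [8, 11]. Alice and Bob hold $x,y\in\{0,1\}^N$. Deciding with probability $2/3$ whether $x_t=y_t=1$ for some $t$ takes $\Omega(N)$ bits of communication.
2. *Index* [9]. Alice holds $x\in\{0,1\}^N$ and Bob holds $j$. If one message from Alice lets Bob find $x_j$ with probability $2/3$, it has $\Omega(N)$ bits.
3. *Deviants* [10, Theorem 2]. A deviant histogram may remove arbitrary points from its buckets. For $\epsilon\le1$, one with $k$ resources and error within $1+\epsilon$ of optimal can be found, together with its error, in one pass and $O(k^3\epsilon^{-1}\log n)$ words.

## 3 Lower Bounds for Univariate Pdeviants

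### 3.1 Structural Property of Pdeviants.

Put $K=2k$. Our hard streams consist of a few *spikes* and many *background* points, and every spike is larger in magnitude than every background point. The spikes cut the background into *runs*. Each run, including the first and the last, has at least $K$ points.

Fix a pdeviant histogram with fewer than $K$ resources. It keeps a point of every run. Call a bucket *ordinary* if it keeps a background point. Call a spike *exposed* if it is kept in an ordinary bucket.

**Lemma 1** *(Masking Lemma)*

*(a) If a bucket with mean $\mu$ contains a spike $v$ and a whole run, and $\mu/v\ge1$, then $v$ is exposed.*

*(b) The number of resources is at least the number of ordinary buckets, plus the number of unexposed spikes, plus the number of removed background points.*

**Proof :** In (a), every point of the run is strictly farther from $\mu$ than $v$ is. One of them is kept, so $v$ is kept too.

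For (b), a bucket containing two spikes contains a whole run, and so is ordinary. Each unexposed spike is therefore either removed or the only spike of a non-ordinary bucket. In both cases it accounts for a resource of its own. ■

### 3.2 The Main Lower Bound.

**Theorem 1** *Fix $k\ge10$ and $k\le k'<3(k-3)/2$, and let $0<\epsilon\le n^2$. Every randomized $P$-pass algorithm for Problem 1 with output budget $k'$ uses $\Omega(\min\{n,(n^2/\epsilon)^{1/3}\}/P)$ bits.*

We reduce from Disjointness with $N=\lfloor c\min\{n,(n^2/\epsilon)^{1/3}\}\rfloor$, for a small constant $c=c(k)>0$. We may assume that $n$ is large and $N\ge1$. Set
$$w=\lfloor n/2\rfloor,\qquad u_t=w+20Kt\quad(0\le t\le N).$$
Let $a_t$ be $1-w/u_t$, rounded down to a multiple of $n^{-2}$. Then $0=a_0\le a_1\le\dots\le a_N\le20KN/w$. For small $c$ we have $a_N\le1/(10K^2)$ and $u_N\le2w$.

**The core.** Let $R=n^2$ and $s=k-7$. The core has length $w-14K$. It contains the spikes
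$$-R^s,\ -R^{s-1},\ \dots,\ -R,\ 1,\ G,\qquad\text{where } G=\frac w2-1+\sum_{i=1}^sR^i,$$
in this order, with at least $K$ zeros between consecutive spikes. It begins with $-R^s$ and ends with $G$. Its sum is $w/2$.

**The zones.** Alice's zone lies just left of the core. Read outward from the core, it consists of $N$ blocks of length $10K$. With exponents denoting repetition, block $t$ is
$$0^{8Kx_t},\quad(-a_t,a_t)^K,\quad0^{8K(1-x_t)}.$$
Bob's zone lies just right of the core and is built outward in the same way from $y$. The stream is
$$0^K,\ \ -R^{s+1},\ \ \text{Alice's zone},\ \ \text{core},\ \ \text{Bob's zone},\ \ R^{s+2},\ \ 0^K.$$

The stream has at most $n$ items and $k-3$ spikes. Multiplying by $2n^2$ makes it integral. The background of any interval sums to at most $2a_N$ in magnitude. The sum of squares of the whole background is
$$Z=4K\sum_ta_t^2\le1600K^3N^3/w^2.$$
This does not depend on $x$ or $y$, and $\epsilon Z<1/3$ for small $c$.

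Call a bucket *central* if it contains the core and neither of the two end spikes.

**Lemma 2** *A histogram with at most $k'$ resources and no exposed spike has a central bucket.*

**Proof :** Consider a non-central bucket with at least two spikes and mean $\mu$. It contains a whole run. In each of the following cases, Lemma 1(a) gives an exposed spike.

1. It contains $R^{s+2}$. Then it contains $G$, and $\mu\ge R^{s+2}/(2n)\ge G$.
2. It contains $-R^{s+1}$ but not $R^{s+2}$. Then it contains $-R^s$, and $\mu\le-R^{s+1}/(2n)\le-R^s$.
3. It contains $G$ and no end spike. Then it contains $1$ but not $-R^s$, so $\mu\ge R^s/n\ge1$.
4. It contains neither $G$ nor an end spike, and its first spike is $-R^i$ with $i\ge2$. Then it contains $-R^{i-1}$, and $\mu\le-R^i/(2n)\le-R^{i-1}$.

The only remaining possibility is that its spikes are exactly $-R$ and $1$.

Suppose no bucket is central. Then every bucket meets at most two runs, except possibly one that meets three. Each of the $k-2$ runs meets an ordinary bucket, so there are at least $(k-3)/2$ ordinary buckets. By Lemma 1(b), the histogram uses at least $3(k-3)/2>k'$ resources, a contradiction. ■

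**Lemma 3** *If $x$ and $y$ intersect, then $OPH_k\le Z$. If they are disjoint, every histogram with at most $k'$ resources has an exposed spike.*

**Proof :** Observe that
$$|1-\mu|\ge|-a_t-\mu|\iff2\mu\le1-a_t.\tag{2}$$

Suppose $x_{t+1}=y_{t+1}=1$. Extend the core on each side by $t$ blocks and the following $8K$ zeros. This bucket has length $u_t+2K$ and sum $w/2$, so
$$0<2\mu<w/u_t\le1-a_t.$$
Its background lies in $[-a_t,a_t]$, so its $s+2$ pdeviants are exactly its spikes. Make each remaining side a bucket with one pdeviant. This uses $3+(s+4)=k$ resources, and by (1) the error is at most $Z$.

Now suppose $x$ and $y$ are disjoint and no spike is exposed. By Lemma 2 there is a central bucket $B$. It is ordinary, so it removes the spike $1$. Let $t$ be the largest index for which $B$ keeps an entry $-a_t$ of block $t$ of either zone. If there is none, put $t=0$ and note that $B$ keeps a zero. By (2), $2\mu\le1-a_t$.

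If $t<N$, then on neither side does $B$ contain all $K$ entries $-a_{t+1}$ of block $t+1$, since it would keep one. Hence
$$|B|\le(w-14K)+20Kt+8K(x_{t+1}+y_{t+1})+4K\le u_t-2K.\tag{3}$$
The bound $|B|\le u_t-2K$ also holds if $t=N$. The sum of $B$ is at least $w/2-1$, so
$$2\mu\ge\frac{w-2}{u_t-2K}=\frac w{u_t}+\frac{2Kw-2u_t}{u_t(u_t-2K)}>\frac w{u_t}+\frac1{n^2}\ge1-a_t.$$
This is a contradiction. ■

**Proof of Theorem 1 :** We first show that an exposed spike forces error at least $Z+1/3$. If a spike other than $1$ is exposed, the error is at least $(R-1)^2/2>Z+1$.

Otherwise only $1$ is exposed. The error of an ordinary bucket is its sum of kept squares, minus the square of its kept sum divided by its number of kept points. Fewer than $K$ points are removed, so the kept background of any bucket sums to at most $2Ka_N$ in magnitude. The bucket that keeps $1$ keeps at least two points. The total error is therefore at least
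$$Z+1-Ka_N^2-K(2Ka_N)^2-\tfrac12(1+2Ka_N)^2>Z+\tfrac13.$$

By Lemma 3, $E\le(1+\epsilon)Z<Z+1/3$ if the inputs intersect, and $E\ge Z+1/3$ otherwise. Alice can generate the stream before the core, and Bob can generate the rest. They simulate $P$ passes by exchanging the memory $2P-1$ times, so it has $\Omega(N/P)$ bits. ■

Omitting $E$ from the output would not avoid this bound. Given the histogram, the players can compute its error with $O(\log n)$ further bits, by exchanging bucket sums, sums of squares and farthest points.

### 3.3 Extra Resources.

The restriction on $k'$ in Theorem 1 is necessary, up to an additive constant.

**Theorem 2** *For every $k$ and $0<\epsilon\le1$, Problem 1 with output budget $\lfloor(3k-1)/2\rfloor$ can be solved in one pass with $O(k^3\epsilon^{-1}\log n)$ words.*

**Proof :** Compute a $(1+\epsilon)$-approximate deviant histogram and let $E$ be its error. Every pdeviant histogram is a deviant histogram, so $E\le(1+\epsilon)OPH_k$.

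In each bucket, turn the second, fourth, sixth, … deviants in time order into singleton buckets. Each such change costs at most one extra resource, and there are at most $\lfloor(k-1)/2\rfloor$ changes. Splitting buckets does not increase the error. Every bucket now has at most one deviant, and by (1) it can be replaced by a pdeviant. A bucket with a single point needs no removal. ■

### 3.4 High Accuracy.

For very small $\epsilon$ a second obstruction dominates. We build a series on which a whole range of bucket boundaries are almost equally good, and use masking to single out one of them.

**Theorem 3** *Fix $k\ge10$. Every randomized one-pass algorithm for Problem 1 uses $\Omega(\min\{n,\epsilon^{-2}\})$ bits.*

**Proof :** Let $m$ be the largest multiple of $4$ not exceeding $\min\{n/2,\epsilon^{-2}/500\}$. We may assume that $m$ is large. We reduce from Index. Alice holds bits $x_i$ for $m/4<i<m/2$, and Bob holds an index $j$ in this range.

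*Background.* Let $C(i)=\sqrt{i(m-i)}$. Put $S(i)=C(i)-(1-x_i)/m$ for $m/4<i<m/2$. Put $S=C$ at $0,m/4,m/2,m$, and interpolate linearly on $[0,m/4]$ and $[m/2,m]$. Then $0\le S\le C$.

The background is $b_i=S(i)-S(i-1)$ for $1\le i\le m$. We have $|b_i|\le2$. The sum $Z=\sum b_i^2$ is at most $4m$, and it varies by at most $1$ as Alice's bits vary. Splitting the background after $b_i$ gives error
$$Z-\frac{m\,S(i)^2}{i(m-i)}\ \ge\ Z-m,\tag{4}$$
with equality when $S(i)=C(i)$.

Bob sets $\theta=C'(j)\in(0,1)$ and $\beta=C(j)-\theta j-1/(2m)$. Since $C''\le-2/m$, we have $C(i)\le C(j)+\theta(i-j)-(i-j)^2/m$. Therefore
$$\theta i+\beta-S(i)\ \begin{cases}=-1/(2m)&\text{if } i=j\text{ and }x_j=1,\\ \ge1/(2m)&\text{otherwise.}\end{cases}\tag{5}$$

*Spikes.* Alice inserts $k-5$ copies of $X=-m^4$ into the first quarter. Let $L=10\sqrt m$. Bob inserts, in order,
$$Y=-m^2,\qquad G=m^2+\beta+\theta(m+2),\qquad H=L+2\theta,\qquad -L,$$
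with $Y$ immediately after $b_{m/2}$. All runs are given at least $K$ points. Alice generates the stream before $Y$, and Bob generates the rest.

Let $B_i$ consist of $b_{i+1},\dots,b_m$ and Bob's four spikes, and let $\mu_i$ be its mean. A direct calculation gives
$$|B_i|(\mu_i-\theta)=\theta i+\beta-S(i).\tag{6}$$
Also, $H$ is at least as far as $-L$ from a mean $\mu$ exactly when $\mu\le\theta$. Put $U=Z-m+L^2\le103m$.

*Case $x_j=1$.* Cut after $b_j$. The $k-5$ pdeviants of the left bucket are the copies of $X$. By (5) and (6), the three pdeviants of the right bucket are $Y$, $G$ and $H$. Its background has mean $-\sqrt{j/(m-j)}\in[-1,-1/2]$. By (4),
$$OPH_k\le Z-m+(L-\tfrac12)^2=U-L+\tfrac14.$$

*Case $x_j=0$.* We claim that $OPH_k\ge U-200$. Take any histogram with at most $k$ resources and error below $U$. None of the $k-3$ spikes $X,\dots,X,Y,G$ is exposed. By Lemma 1(a), no bucket contains both an $X$ and $Y$. So some ordinary bucket lies wholly left of $Y$, and there are at least two ordinary buckets. Lemma 1(b) now leaves at most one spare resource.

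Suppose $H$ and $-L$ are both exposed. If they share a bucket, the error is at least $2L^2>U$. If not, the spare resource is a third ordinary bucket, and no background point is removed. The bucket of $H$ then keeps the run before $H$, and the bucket of $-L$ keeps the last run. The error is at least $\frac{2K}{K+1}(L-2)^2>U$. Both alternatives are impossible.

So exactly one of $H,-L$ is unexposed, there are exactly two ordinary buckets, and no background point is removed. The second ordinary bucket is $B_i$ or $B_i-\{Y\}$ for some $1\le i\le m/2$. Its mean exceeds $\theta$, by (5) and (6) in the first case and because $G=m^2+O(m)$ in the second. It therefore removes $-L$ and keeps $H$. Its background has at least $m/2$ points and nonpositive mean. By (4), the error is at least $Z-m+(1-2/m)L^2=U-200$.

*Conclusion.* Round all values to multiples of $m^{-10}$, so that the stream can be scaled to integers. Every comparison of distances used above has slack $\Omega(m^{-2})$ and is unchanged. Errors of size $O(m)$ change by $o(1)$.

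We have $\epsilon U\le5\sqrt m=L/2$, and Bob knows $U$ to within $1$. So $E$ reveals $x_j$, and the memory has $\Omega(m)$ bits. ■

## 4 Approximate Pdeviant Histogram on Data Streams

A *cut* $i$ is a possible bucket boundary after $v_i$. We run the usual dynamic program over a stored set of cuts. A cut is discarded when an earlier one can replace it whatever the future holds.

If $\epsilon<1/n$ we store the whole stream, so assume $1/n\le\epsilon\le n^2$. We run one copy of the algorithm for each guess $V$ of the optimum. The guesses are the $O(\log n)$ powers of two from just below $1/(2+2\epsilon)$ to just above the largest possible error. Let $\eta$ be the largest power of two not exceeding $\epsilon/(1000k^2)$, and put
$$\Delta=\eta V,\qquad W=2k+\eta^{-2},\qquad\lambda=\frac1n\sqrt{\frac\Delta{4k}}.$$

### 4.1 Candidate Data Structures.

**Pieces.** Divide the stream greedily into maximal *epochs* with $VAR\le V$. If $OPH_k\le V$, an optimal histogram splits the stream into fewer than $k$ removed points and at most $k$ intervals with $VAR\le V$. Since $VAR$ is monotone under inclusion, there are then fewer than $2k$ epochs. A copy that reaches $2k$ epochs is abandoned.

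Divide each epoch into *pieces* of lengths $1,1,2,4,\dots$, the last possibly incomplete. There are $O(k\log n)$ pieces. The *center* $z$ of a piece is the mean of the earlier part $F$ of its epoch. For the first piece of an epoch, it is that piece's only value.

Let $\nu$ be the mean of the epoch. Any piece after the first has at most $|F|$ points, and $|F|(z-\nu)^2\le\sum_F(v-\nu)^2$. Using $(v-z)^2\le2(v-\nu)^2+2(z-\nu)^2$, every piece satisfies
$$\sum_{v\in\text{piece}}(v-z)^2\le2V.\tag{7}$$
Cut $i$ belongs to the piece containing $v_i$. Let $Q(i)$ be the part of the sum (7) up to index $i$.

**Groups.** Let $t$ be the current time. A dyadic interval $J$ of indices is *ripe* if
$$t-\max J\ge W+|J|/\eta.$$
Two cuts of the current piece are in the same *group* if they lie in a common ripe interval and have the same value of $\lfloor Q/\Delta\rfloor$. Groups are disjoint intervals, and cuts that share a group continue to do so as the piece grows.

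Only $O(W)$ cuts of the piece lie in no group. For a maximal ripe interval $J$, the parent of $J$ is not ripe, which confines $\max J$ to a range of length $|J|(1+1/\eta)$. So there are $O(1+1/\eta)$ maximal ripe intervals of each length. Together with (7), this gives $O((1+1/\eta)\log n)$ groups.

**Extremes.** For $t-i\ge2k$, let $\Phi_t(i)$ be the sum of the $k$ highest values of $(i,t]$ minus the sum of the $k$ lowest. For $i'<i$, put
$$D_t(i',i)=\Phi_t(i')-\Phi_t(i).$$
This is the total outward movement of these $2k$ order statistics when the block is extended from $(i,t]$ to $(i',t]$.

The quantity $D_t(i',i)$ is nonincreasing in $t$. Indeed, a new value $v$ raises the sum of the $k$ highest values by $\max\{0,v-h\}$, where $h$ is the $k$th highest, and $h$ is at least as large in the longer block. The lowest values are symmetric.

### 4.2 The Algorithm.

For each $0\le p\le k$ we maintain a list $C_p$ of cuts. With $i\in C_p$ we store a pdeviant histogram of $(0,i]$ with at most $p$ resources, and its exact error $A_p(i)$. We also store $Q(i)$ and, as in [10], the sum, the sum of squares, and the $k$ highest and $k$ lowest values of the items after $i$. This takes $O(k)$ words and determines $PVAR_q(i,t]$ for every $q<k$. Cut $0$ is permanently in every list, with $A_p(0)=0$.

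Fix $p$, and call $f(i)=\lfloor A_p(i)/\Delta\rfloor$ the *level* of $i$. Let $i'<i$ be in the same group, and put $g=i-i'$. We say that $i'$ *dominates* $i$ at time $t$ if

- **(D1)** $Q(i)-Q(i')\le\eta^2Vg$, and
- **(D2)** $f(i')\le f(i)$ and $D_t(i',i)\le\lambda g\sqrt{f(i)-f(i')+1}$.

On reading $v_t$, the algorithm performs four steps.

1. Update the epoch, the piece and the stored summaries.
2. For each $p\ge1$, compute
$$A_p(t)=\min\{A_{p-q-1}(i)+PVAR_q(i,t]\},$$
over $0\le q<p$ and $i\in C_{p-q-1}$ with $q<t-i$.
3. For each $p\ge1$, insert $t$ into $C_p$ if $A_p(t)\le(1+\epsilon)V$.
4. While a stored cut of the current piece is dominated by another cut in its list, delete it.

At the end, it outputs the least final value of $A_k$ over the surviving copies, with its histogram.

Domination is transitive, because $g$, $D_t$ and differences of $Q$ are additive, and levels are nondecreasing along a chain. It also persists while the piece grows. So every deleted cut was dominated, at some time in its piece, by a cut that is still stored. In particular, repeated deletions do not accumulate error.

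### 4.3 Correctness.

**Lemma 4** *(Exchange Lemma) Suppose $i'$ dominates $i$ in $C_p$ at time $t\le j$. If $q<k$ and $PVAR_q(i,j]\le V$, then*
$$A_p(i')+PVAR_q(i',j]\le A_p(i)+PVAR_q(i,j]+500k\Delta.$$

**Proof :** Let $B=(i,j]$, $B'=(i',j]$ and $I=(i',i]$ have means $\mu$, $\mu'$ and $e$. Write $D=D_t(i',i)$. Translate the values so that the kept points of $B$ have mean $0$.

*The added points are small.* At least $(t-i)/2$ points of $(i,t]$ are kept in $B$. Summing $z^2\le2(v-z)^2+2v^2$ over them and using (7) gives $(t-i)z^2\le12V$. Ripeness gives $t-i\ge\eta^{-2}$ and $g\le\eta(t-i)$. Hence $|z|\le4\eta\sqrt V$ and $gz^2\le12\Delta$.

The cuts share a group, so $Q(i)-Q(i')\le\Delta$. By (D1), $|e-z|\le\eta\sqrt V$. It follows that
$$\sum_{v\in I}v^2\le26\Delta,\qquad e^2\le26\Delta,\qquad|e|\sqrt V\le5\Delta.\tag{8}$$

*Removing the same ranks.* Let $h_1\ge h_2\ge\cdots$ and $l_1\le l_2\le\cdots$ be the order statistics of $B$, and use primes for $B'$. The pdeviants of $B$ are $h_1,\dots,h_a$, which are at least $\mu$, and $l_1,\dots,l_{q-a}$, which are below $\mu$. Define $a'$ likewise for $B'$.

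The kept points of $B$ have mean $0$. So $h'_r\ge h_r\ge0$ for $r\le a$, and $l'_s\le l_s\le0$ for $s\le q-a$. Removing the $a$ highest and $q-a$ lowest values from $B'$ would therefore leave a sum of squares of at most $PVAR_q[B]+26\Delta$.

*Removing the actual pdeviants.* Assume $a'\le a$, the other case being its mirror image. The actual sum of kept squares of $B'$ differs from the sum just considered by the terms
$$(h'_r)^2-(l'_s)^2,\qquad a'<r\le a,\quad s=q-r+1.$$
Fix one term, and put $\xi=h'_r+l'_s$ and $\delta=l_s-l'_s$. Then $0\le\delta\le D_j(i',i)\le D$.

Recall that $|B|\ge2k$. The bucket $B$ removes $h_r$ and keeps $l_s$, so $2\mu\le h_r+l_s\le\xi+\delta$. The bucket $B'$ removes $l'_s$ and keeps $h'_r$, so $\xi\le2\mu'$. Thus
$$(|B|+g)\xi\le2|B|\mu+2ge\le|B|(\xi+\delta)+2ge,$$
which gives
$$\xi\le2e+n\delta/g.$$

The term equals $\xi(\xi-2l'_s)$, and the second factor is $h'_r-l'_s\ge0$. So only $\xi>0$ matters. There are two cases.

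- If $\delta=0$, then $l'_s$ is a kept value of $B$, so $|l'_s|\le\sqrt V$. By (8), the term is at most $4e^2+4|e|\sqrt V\le124\Delta$.
- If $\delta>0$, then $I$ contains a value at most $l'_s$, so $-l'_s\le\sqrt{26\Delta}$. The term is at most $2\xi^2+26\Delta\le442\Delta+4(nD/g)^2$.

There are at most $k$ terms, and $VAR$ is at most the sum of squares. Using (D2),
$$PVAR_q[B']\le PVAR_q[B]+(26+442k)\Delta+(f(i)-f(i')+1)\Delta.$$
Finally, $A_p(i)-A_p(i')\ge(f(i)-f(i')-1)\Delta$, and $28+442k\le500k$. ■

**Lemma 5** *The output has error at most $(1+\epsilon)OPH_k$.*

**Proof :** Consider a copy with $V\ge OPH_k$. Let the first $u$ buckets of an optimal histogram end at $j_u$, use $p_u$ resources and have error $E_u$. We show by induction that
$$A_{p_u}(j_u)\le E_u+500ku\Delta.$$
This holds for $u=0$. If it holds for $u$, then $A_{p_u}(j_u)\le V+\epsilon V/2$, so $j_u$ was placed in $C_{p_u}$. At time $j_{u+1}$, the list contains either $j_u$ or a cut that dominated it. Step 2 and Lemma 4 give the bound for $u+1$.

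This copy therefore finds error at most $OPH_k+\epsilon V/2$. On integer data, a nonzero error is at least $1/2$. If $OPH_k>0$, use the guess with $OPH_k\le V<2\,OPH_k$. If $OPH_k=0$, the smallest guess gives error below $1/2$, and hence zero. ■

### 4.4 Analysis.

**Lemma 6** *After Step 4, each list holds $O\big(k^4(\epsilon^{-2}+(n^2/\epsilon)^{1/3})\log n\big)$ cuts from each piece.*

**Proof :** A finished piece gains no cuts, so consider the current piece. Call a cut $i$ *bad* if (D1) fails for some earlier cut $i'$ of the piece. Take the rightmost bad cut and such an interval $(i',i]$, and repeat among the cuts at most $i'$. These intervals are disjoint and cover all bad cuts. By (7), their total length is at most $2/\eta^2$.

*Counting within a group.* Let $i_1<\dots<i_m$ be the stored cuts of one group that are not bad. Their levels $f_1,\dots,f_m$ are integers in $[0,M]$, where $M=(1+\epsilon)/\eta$.

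Partition $1,\dots,m$ into stretches as follows. Starting at $a=1$, take the largest $b\ge a$ with $f_b-f_a+1\ge b-a$. Form the stretch $[a,b]$ and continue from $b+1$. Suppose there are $\sigma$ stretches, and let $T=\sum(b-a)$, so that $m=T+\sigma$.

For every stretch but the last, maximality gives $f_{b+1}-f_a\le b-a-1$. Summing yields $-M\le T-(\sigma-1)$. Hence
$$m\le2T+M+1.\tag{9}$$

If $b>a$, then $f_b\ge f_a$ and (D1) holds for $i_a,i_b$, yet $i_a$ does not dominate $i_b$. Since $i_b-i_a\ge b-a$, we get $D_t(i_a,i_b)>\lambda(b-a)^{3/2}$. Therefore
$$T\le\lambda^{-2/3}\sum_{[a,b]}D_t(i_a,i_b)^{2/3}.\tag{10}$$

*Summing over groups.* Each $D_t$ is a sum of the movements of $2k$ order statistics, and $x^{2/3}$ is subadditive. Fix one order statistic of $(i,t]$. It is monotone in $i$, so its movements over all stretches of all groups are non-overlapping intervals whose endpoints are values of the piece. By subadditivity again, the sum of their $2/3$ powers is at most $\sum\gamma^{2/3}$. Here $\gamma$ ranges over the gaps in the sorted list consisting of $z$ and the values of the piece.

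By (7), the $r$th highest value is at most $z+\sqrt{2V/r}$. Consider the values above $z$ with ranks in $[2^\ell,2^{\ell+1})$. The gaps just below them have total length at most $\sqrt{2V/2^\ell}$. By concavity, they contribute at most
$$2^{\ell/3}(2V/2^\ell)^{1/3}=(2V)^{1/3}.$$
Values below $z$ are symmetric, so $\sum\gamma^{2/3}=O(V^{1/3}\log n)$. By (10), the sum of $T$ over all groups is
$$O\big(k(V/\lambda^2)^{1/3}\log n\big)=O\big(k^2(n^2/\epsilon)^{1/3}\log n\big).$$

It remains to count the bad cuts, the $O(W)$ cuts in no group, and the term $M+1$ in (9) for each group. Together they contribute $O(k^4(1+\epsilon^{-2})\log n)$. Since $\epsilon\le n^2$, the lemma follows. ■

There are $O(\log n)$ guesses, $k+1$ lists, $O(k\log n)$ pieces and $O(k)$ words per cut. Lemmas 5 and 6 thus give the upper bound.

**Theorem 4** *For every $k$ and $0<\epsilon\le n^2$, Problem 1 has a deterministic one-pass algorithm that reports the exact error of its histogram and uses*
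$$O\big(k^7(\epsilon^{-2}+(n^2/\epsilon)^{1/3})\log^3n\big)$$
*words.*

We may also store the entire stream when that is cheaper. Theorems 1, 3 and 4 now settle the one-pass problem.

**Corollary 1** *For fixed $k\ge10$ and all $0<\epsilon\le n^2$, the deterministic and randomized one-pass space complexities of Problem 1 both equal $\min\{n,\ \epsilon^{-2}+(n^2/\epsilon)^{1/3}\}$, up to factors polylogarithmic in $n$.*

## 5 Multivariate Data Streams

In one dimension, the number of masking thresholds is limited by the error they add. A second coordinate removes this limit. We can shrink the thresholds in that coordinate and enlarge the mean in proportion.

**Theorem 5** *Fix $k\ge10$, $k\le k'<3(k-3)/2$ and an integer $\kappa\ge1$. On bivariate streams with $O(\log n)$-bit coordinates, every randomized $P$-pass algorithm for Problem 1 with output budget $k'$ and $1+\epsilon\le n^\kappa$ uses $\Omega(n/P)$ bits.*

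**Proof :** Use the layout of Section 3.2 with
$$N=\lfloor w/(20K)\rfloor,\qquad a_t=20Kt/w,\qquad\rho=n^{-\kappa-1},\qquad R=n^{\kappa+3}.$$
Replace each background value $b$ by $(0,\rho b)$. Replace each spike $v$ by $(v,0)$, except that $G$ becomes $(G,w/(2\rho))$. Multiplying by $2w/\rho$ makes all coordinates integral.

In a bucket with mean $\vec\mu=(\mu_1,\mu_2)$, points are removed in decreasing order of the *score* $\|\vec v\|^2-2\vec v\cdot\vec\mu$. Every background score has magnitude at most $n$. The second coordinate contributes at most $R^2/4$ in magnitude to the score of any spike.

We check that Lemma 2 still holds. In its cases 1, 2 and 4, the masked spike has first coordinate $v$ with $|v|\ge R$ and $\mu_1/v\ge1$. Its score is at most $-R^2/2$, which is below every background score. In case 3, the spike $(1,0)$ has score $1-2\mu_1<0$, and the bucket contains a run of zeros, which have score $0$. So the spike is exposed in every case, and the counting is unchanged.

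Now take a central bucket $B$. Its first coordinates sum to $w/2$, and its second coordinates sum to within $2\rho$ of $w/(2\rho)$. The score of $(1,0)$ minus the score of $(0,-\rho a_t)$ is
$$1-2\mu_1-\rho^2a_t^2-2\rho a_t\mu_2=\frac{|B|-u_t+\zeta}{|B|},\qquad|\zeta|\le(n+4)\rho^2<1.\tag{11}$$

If the inputs intersect, the bucket built in Lemma 3 has $|B|=u_t+2K$, so (11) is positive. Since $\mu_2>0$, no background point of $B$ scores higher than $(0,-\rho a_t)$. The spikes of $B$ other than $(1,0)$ score at least $R^2/2$. So all its spikes are removed, and treating the outer buckets by (1) gives $OPH_k\le n\rho^2$.

If the inputs are disjoint, suppose no spike is exposed, and choose $B$ and $t$ as in Lemma 3. By (3), $|B|\le u_t-2K$, so (11) is negative. Then $B$ cannot remove $(1,0)$ while keeping $(0,-\rho a_t)$, a contradiction. Hence some spike is kept with a background point at distance at least $1$, and the error is at least $1/2$.

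Since $n^\kappa\cdot n\rho^2<1/2$, the output decides Disjointness on $N=\Omega(n)$ bits. ■

## 6 Concluding Remarks

Within one bucket, pdeviants are quicker to compute than deviants. Once the bucket boundaries must also be chosen on a stream, the comparison reverses. For fixed $k\ge10$ and constant accuracy, deviant histograms take logarithmically many words, while pdeviant histograms take $n^{2/3}$ space up to logarithmic factors. The results of [10] on true deviants are unaffected. So are its experiments, since our hard instances rely on very large, finely balanced values.

Three questions remain. We have not determined the optimal dependence on $k$, or the least $k$ at which polynomial space becomes necessary. We also do not know whether additional passes remove the $\epsilon^{-2}$ term.

## References

[1] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. JCSS 58, 1999.

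[2] S. Guha. Tight results for clustering and summarizing data streams. ICDT 2009.

[3] S. Guha, N. Koudas and K. Shim. Data streams and histograms. STOC 2001.

[4] D. M. Hawkins. Identification of Outliers. Chapman and Hall, 1980.

[5] L. Huang, S. H.-C. Jiang, J. Lou and X. Wu. Near-optimal coresets for robust clustering. arXiv:2210.10394, 2022.

[6] P. Huang, Y. Li and X. Wu. Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063, 2026.

[7] H. V. Jagadish, N. Koudas and S. Muthukrishnan. Mining deviants in a time series database. VLDB 1999.

[8] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math. 5, 1992.

[9] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. Computational Complexity 8, 1999.

[10] S. Muthukrishnan, R. Shah and J. S. Vitter. Mining deviants in time series data streams. DIMACS Technical Report 2003-43, 2003. Conference version in SSDBM 2004. Theorem and section numbers refer to the report.

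[11] A. A. Razborov. On the distributional complexity of disjointness. Theoretical Computer Science 106, 1992.

[12] H. Ta and H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.

[13] G. L. Tietjen and R. H. Moore. Some Grubbs-type statistics for the detection of several outliers. Technometrics 14, 1972.
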